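# NONNEGATIVE STEP SIZES AND INERTIA CANNOT REPLACE THE ANCHOR IN ALGORITHMS FOR SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order methods for the problem $Ax\in Q$ in Hilbert spaces in which each increment is a nonnegative combination of the negative gradients computed so far. This class contains all self-adaptive and inertial gradient methods with nonnegative parameters. We give one explicit system of linear inequalities with a unique solution on which all these methods stay a positive distance from the solution, for an open dense set of starting points. The coefficients may even depend on the solution. We then prove a dichotomy: if $A$ is surjective or has finite rank, a constant step size converges strongly on every consistent problem, and for every other bounded operator $A$ there are a closed convex cone $Q$ and a starting point for which no method in the class converges strongly to a solution. We also obtain one cone and one hyperplane on which projection methods of bounded depth fail to converge strongly to the solution, under arbitrary nonnegative extrapolation and inertia.

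*Mathematics subject classification* (2020): 47H09, 47J25, 65K10, 90C25.

*Keywords and phrases:* Split feasibility problem, self-adaptive step size, inertial method, strong convergence, Halpern iteration, $W$-mapping.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [12] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}.\tag{1.1}$$
The problem is called consistent if $\Omega\ne\emptyset$. Put
$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax.$$
Byrne's algorithm [11] is $x_{n+1}=P_C(x_n-\tau_n\nabla f(x_n))$. López, Martín-Márquez, Wang and Xu [18] computed $\tau_n$ from the current residual, so that $\|A\|$ is not needed. For these methods the general convergence theorems give weak convergence.

Strong convergence is usually obtained by adding an anchor $x^\dagger$, following Halpern [16]:
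$$x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)P_C(x_n-\tau_n\nabla f(x_n)),\tag{1.2}$$
where $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Sun, Liu, Jin and Park [21] combined such an anchor with a self-adaptive step size and with the $W$-mappings of [20]. They used this combination to treat a split problem involving variational inequalities, an inclusion and infinitely many nonexpansive mappings. Their algorithm raises the question of whether the anchor is needed. Could a better step size, an inertial term or a better combination of the operators do the same job?

Several particular iterations are known to converge weakly but not strongly. Examples were given by Genel and Lindenstrauss [14] for averaged iterations, by Baillon [1] for gradient flows, by Güler [15] for the proximal point algorithm and by Hundal [17] for alternating projections; see also [3]. Recently Bùi, Luo and Wang [10], extending [9], treated the Douglas–Rachford algorithm for two sets, and Bauschke and Tung [5] treated FISTA. To our knowledge, in the existing examples the problem or the starting point is chosen for a given iteration. This leaves open the possibility that an adaptive rule detects the difficulty and escapes it, for instance by taking long steps.

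In this article we take $C=H_1$ and consider all sequences of the form
$$x_{n+1}=x_n-\sum_{i=1}^nh_{n,i}\nabla f(x_i),\qquad h_{n,i}\geqslant0.\tag{1.3}$$
This way of writing first-order methods is taken from Drori and Teboulle [13]. Here the coefficients are restricted only by their sign. They may be unbounded and may depend on the whole problem, including its solution. We prove the following.

1. There is one explicit problem, with the unique solution $0$, such that every sequence (1.3) starting in a certain open dense set stays away from $0$. For each $\varepsilon>0$ there is a starting point $x_1\neq0$ for which all these sequences satisfy $\|x_n\|\geqslant(1-\varepsilon)\|x_1\|$ (Theorem 3.9).
2. For a given $A$, strong convergence of (1.3) to a solution can be achieved for all consistent problems and all starting points if and only if $A$ is surjective or has finite rank (Theorem 3.10). In particular, it cannot be achieved for any compact operator of infinite rank.
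3. If $\alpha_n\in[0,1)$ and $\alpha_n\to0$, nonnegative step sizes can make (1.2) converge strongly to a solution of every consistent problem if and only if $\sum\alpha_n=\infty$ (Corollary 3.11).
4. For one cone and one hyperplane, the obstruction extends to bounded sequences whose directions come from compositions and convex combinations of relaxed projections, provided their depth is bounded (Theorem 3.16). This covers alternating projections, the Douglas–Rachford algorithm, FISTA and $W$-mappings in a single example.

The use of a chain of constraints with rapidly decreasing weights goes back to Baillon [1]. A weakly null curve, a cone and a hyperplane are the ingredients of Hundal's example [17], and explicit curves of this kind appear in [4, 5]. What is new is that we do not compute any trajectory. We find a lower bound for the distance to the solution set which no step of the form (1.3) can decrease.

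## 2. Preliminaries

All Hilbert spaces are real. We write $P_C$ for the metric projection onto $C$, and $\to$ and $\rightharpoonup$ for strong and weak convergence. We put $t_+=\max\{t,0\}$ and apply this coordinatewise to elements of $\ell^2$. Inequalities in $\ell^2$ are also coordinatewise.

**DEFINITION 2.1.** A mapping is *averaged* if it has the form $(1-t)I+tN$, where $N$ is nonexpansive and $0<t<1$. A *relaxed projection* onto $C$ is a mapping $(1-t)I+tP_C$ with $0\leqslant t\leqslant2$.

Relaxed projections are nonexpansive, and a composition of averaged mappings is averaged. The gradient $\nabla f$ is $\|A\|^2$-Lipschitz.

**LEMMA 2.2.** ([23]) *Suppose that (1.1) is consistent, and let $\tau=1/(1+\|A\|^2)$. Then $T=P_C(I-\tau\nabla f)$ is averaged, $Fix(T)=\Omega$, and $T^nx$ converges weakly to a point of $\Omega$ for every $x$.*

**LEMMA 2.3.** ([22]) *Let $T$ be an averaged mapping on a Hilbert space with $Fix(T)\neq\emptyset$. Let $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)Tx_n$ converges strongly to $P_{Fix(T)}x^\dagger$.*

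**LEMMA 2.4.** ([2]) *Let $\nu$ be a continuous convex function on a Hilbert space, and let $K=\{(r,x):\nu(x)\leqslant r\}$. If $P_K(r,x)=(r',p)$, then $r'\geqslant r$ and $x-p\in(r'-r)\partial\nu(p)$.*

We also use two standard facts about a bounded operator $A$. Its range $\operatorname{Ran}A$ is closed if and only if $\operatorname{Ran}A^*$ is closed. If $\operatorname{Ran}A$ has finite codimension, then it is closed.

## 3. Main results

Let $H=L^2(0,\infty)$. For $k\geqslant1$, put
$$e_k(t)=\sqrt{2k-1}\,\exp(-kt),\qquad \theta_k=1-\frac1{16k^2},\qquad g_k=e_k-\theta_ke_{k+1}.$$
The vectors $g_k$ are linearly independent, and
$$\langle e_k,e_s\rangle=\frac{\sqrt{(2k-1)(2s-1)}}{k+s}>0,\qquad \|e_k\|^2=1-\frac1{2k},\qquad\|g_k\|\leqslant2.\tag{3.1}$$
We use three numerical sequences, each decreasing to zero:
$$\omega_k=8^{-k^2},\qquad \kappa_k=520k^3\omega_{k+1},\qquad \varepsilon_k=64k^2\kappa_k.$$

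We begin with the geometry of these vectors.

**LEMMA 3.1.**

(1) *If $x\in H$ is orthogonal to $e_k$ for all $k\geqslant2$, then $x=0$. Moreover, $e_k\rightharpoonup0$.*

(2) *If $k\leqslant s$, then $\langle e_{k+1},e_s\rangle\geqslant\frac1{2s}$ and $\langle g_k,e_s\rangle\leqslant-\frac1{32s^3}$.*

(3) *For all $k$ and $s$, $\langle g_k,e_s\rangle\leqslant\langle e_{k+1},e_s\rangle$.*

*Proof.* (1) The substitution $u=\exp(-t)$ carries the finite signed measure $x(t)\exp(-2t)\,dt$ to a measure on $[0,1]$ whose moments all vanish. Hence $x=0$ by the Weierstrass theorem. Thus the $e_s$ span a dense subspace. By (3.1), $\{e_k\}$ is bounded and $\langle e_k,e_s\rangle\to0$ for each $s$, so $e_k\rightharpoonup0$.

(2) We have $\langle g_k,e_s\rangle=(q-\theta_k)\langle e_{k+1},e_s\rangle$, where
$$q=\frac{\langle e_k,e_s\rangle}{\langle e_{k+1},e_s\rangle}=\sqrt{\frac{2k-1}{2k+1}}\cdot\frac{k+s+1}{k+s}.$$
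If $k\leqslant s$, then $\langle e_{k+1},e_s\rangle\geqslant\sqrt3/(3s)\geqslant1/(2s)$ and
$$q\leqslant\sqrt{\frac{2k-1}{2k+1}}\cdot\frac{2k+1}{2k}=\sqrt{1-\frac1{4k^2}}\leqslant1-\frac1{8k^2}.$$
So $q-\theta_k\leqslant-1/(16s^2)$, and (2) follows.

(3) For all $k$ and $s$ we have $q\leqslant3/2$, so $q-\theta_k\leqslant1$. $\square$

In the next definition and the next two lemmas, $X$ is any Hilbert space containing $H$ as a closed subspace. Put
$$\Phi(x)=\sup_{k\geqslant1}\langle x,e_k\rangle,\qquad D=\Big\{x\in X:\ \sup_{k\geqslant1}\frac{\langle x,e_k\rangle}{\varepsilon_k}=\infty\Big\}.$$
The function $\Phi$ is $1$-Lipschitz, and $0\leqslant\Phi(x)\leqslant\|x\|$.

**DEFINITION 3.2.** An index $j$ is a *peak* of $x\in X$, of *height* $\varphi=\langle x,e_j\rangle$, if $\varphi>0$ and $\langle x,e_k\rangle\leqslant\varphi$ for all $k\geqslant j$. Given $M\geqslant0$, a vector $d\in X$ is *$M$-admissible at $x$* if, for every peak $j$ of $x$ of height at least $M\varepsilon_j$,
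$$\langle d,e_s\rangle\leqslant0\quad\text{for all } s\geqslant j.$$

**LEMMA 3.3.**

(1) *If $\langle x,e_m\rangle>0$, then $x$ has a peak $j\geqslant m$ of height at least $\langle x,e_m\rangle$.*

(2) *If $j$ is a peak of $x$ of height $\varphi$, then $\langle g_j,x\rangle\geqslant\varphi/(16j^2)$.*

(3) *If $\langle g_k,x\rangle\leqslant0$ for all $k$, then $\Phi(x)=0$. The vectors $g_k$ span a dense subspace of $H$.*

(4) *The set $\{\Phi>0\}$ is open and dense in $X$. The set $D$ is a dense $G_\delta$ set containing $e_1$.*

*Proof.* Since $\langle x,e_k\rangle\to0$, the supremum over $k\geqslant m$ is attained when it is positive. This gives (1). For (2), note that $\langle g_j,x\rangle\geqslant\varphi-\theta_j\varphi$.

By (1) and (2), if $\Phi(x)>0$, then $\langle g_j,x\rangle>0$ for some $j$. This is the first assertion of (3). If $x\in H$ is orthogonal to all $g_k$, then $\Phi(x)=\Phi(-x)=0$, and Lemma 3.1(1) gives $x=0$.

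For $N\geqslant0$, let $O_N$ be the open set of all $x$ with $\langle x,e_k\rangle>N\varepsilon_k$ for some $k$. It is dense, because $\langle x+\eta e_k,e_k\rangle\to\eta$ for all $x\in X$ and $\eta>0$. We have $O_0=\{\Phi>0\}$ and $D=\bigcap_{N\in\mathbb N}O_N$, so Baire's theorem applies. Finally, $\langle e_1,e_k\rangle\geqslant1/(k+1)$, so $e_1\in D$. $\square$

The next lemma is the basis of all our lower bounds.

**LEMMA 3.4.** *Let $h_{n,i}\geqslant0$, let $\alpha_n\in[0,1)$ satisfy $c=\prod_n(1-\alpha_n)>0$, and let $x^\dagger\in X$ satisfy $\langle x^\dagger,e_k\rangle\geqslant0$ for all $k$. Suppose that*
$$x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)\Big(x_n-\sum_{i=1}^nh_{n,i}d_i\Big),\tag{3.2}$$
*where each $d_n$ is $M$-admissible at $x_n$. If $\langle x_1,e_m\rangle>0$ and $c\langle x_1,e_m\rangle\geqslant M\varepsilon_m$, then*
$$\Phi(x_n)\geqslant c\langle x_1,e_m\rangle\quad\text{for all }n.$$
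*In particular, $\inf_n\Phi(x_n)>0$ whenever $x_1\in D$.*

*Proof.* Put $a=\langle x_1,e_m\rangle$ and $c_n=\prod_{i<n}(1-\alpha_i)$. We construct indices $m=j_0\leqslant j_1\leqslant\cdots$ such that, for every $n\geqslant 1$,
$$\langle x_n,e_{j_{n-1}}\rangle\geqslant c_na,\qquad \langle d_i,e_s\rangle\leqslant0\quad(i<n,\ s\geqslant j_{n-1}).\tag{3.3}$$
This is clear for $n=1$. Assume (3.3). By Lemma 3.3(1), $x_n$ has a peak $j_n\geqslant j_{n-1}$ of height at least
$$c_na\geqslant ca\geqslant M\varepsilon_m\geqslant M\varepsilon_{j_n}.$$
Admissibility of $d_n$ and (3.3) show that $\langle d_i,e_s\rangle\leqslant0$ for all $i\leqslant n$ and $s\geqslant j_n$. Taking the inner product of (3.2) with $e_{j_n}$, we obtain
$$\langle x_{n+1},e_{j_n}\rangle\geqslant(1-\alpha_n)\langle x_n,e_{j_n}\rangle\geqslant c_{n+1}a.$$
This completes the induction. If $x_1\in D$, a suitable $m$ exists by the definition of $D$. $\square$

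We now fix the model problem and the assumptions on the parameters.

(H1): $A_0:H\to\ell^2$ is given by
$$(A_0x)_{2k-1}=\omega_k\langle g_k,x\rangle,\qquad (A_0x)_{2k}=-\omega_k\langle e_{k+1},x\rangle.$$

(H2): $Q_0=\{y\in\ell^2:y\leqslant0\}$ and $f_0(x)=\frac12\|(I-P_{Q_0})A_0x\|^2=\frac12\|(A_0x)_+\|^2$.

(H3): $h_{n,i}$, $1\leqslant i\leqslant n$, are arbitrary nonnegative numbers.

(H4): $\alpha_n\in[0,1)$, $\sum\alpha_n<\infty$ and $c=\prod_n(1-\alpha_n)$. Thus $c>0$, and $\alpha_n\equiv0$ is allowed.

(H5): $x^\dagger\in H$ is a nonnegative function, for example $0$ or $e_1$.

We have $\|A_0\|^2\leqslant5\sum\omega_k^2<1$. If $A_0x\in Q_0$, then $\Phi(x)=0$ by Lemma 3.3(3), while $\langle x,e_k\rangle\geqslant0$ for $k\geqslant2$. Hence $x=0$ by Lemma 3.1(1). So *the only solution of $A_0x\in Q_0$ is $0$.*

**ALGORITHM 3.5.** Choose $x_1\in H$. Given $x_1,\dots,x_n$, set
$$x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)\Big(x_n-\sum_{i=1}^nh_{n,i}\nabla f_0(x_i)\Big).$$

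**REMARK 3.6.** For $\alpha_n\equiv0$ this is (1.3). It contains the following methods.

(a) The gradient method with any nonnegative step sizes, including the self-adaptive steps of [18, 21], line searches, random steps and long-step schedules.

(b) Every inertial method
$$x_{n+1}=x_n+\sum_{i<n}\beta_{n,i}(x_{i+1}-x_i)-\tau_n\nabla f_0(x_n),\qquad\beta_{n,i},\tau_n\geqslant0.$$
Indeed, by induction each increment is a nonnegative combination of the vectors $-\nabla f_0(x_i)$. This includes the heavy ball method and conjugate gradient methods with nonnegative parameters. It also includes Nesterov's method [19], with or without restarts, if the extrapolated points are listed among the iterates.

(c) Projection of $x_n$ onto a nonempty intersection of finitely many half-spaces whose outer normals are among $\nabla f_0(x_1),\dots,\nabla f_0(x_n)$. The $h_{n,i}$ are then the Lagrange multipliers.

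We split the analysis of the model problem into two propositions.

**PROPOSITION 3.7.** *Let $j$ be a peak of $x\in H$ of height $\varphi$, and let $\|p-x\|\leqslant\varphi/(64j^2)$. Then*
$$\langle\nabla f_0(p),e_s\rangle<0\quad\text{for all }s\geqslant j.$$
*In particular, $\nabla f_0(x)$ is $0$-admissible at every $x\in H$.*

*Proof.* Fix $s\geqslant j$ and put $b_k=(-\langle e_{k+1},p\rangle)_+$. Then $\langle\nabla f_0(p),e_s\rangle=\sum_k\omega_k^2t_k$, where
$$t_k=\langle g_k,p\rangle_+\langle g_k,e_s\rangle-b_k\langle e_{k+1},e_s\rangle.$$
For $k\leqslant s$, Lemma 3.1(2) gives $t_k\leqslant0$. By Lemma 3.3(2),
$$\langle g_j,p\rangle\geqslant\frac{\varphi}{16j^2}-2\|p-x\|\geqslant\frac{\varphi}{32j^2},$$
so that $t_j\leqslant-\varphi/(1024s^5)$.

For $k>s$ we have $\langle p,e_k\rangle\leqslant2\varphi$, and hence $\langle g_k,p\rangle_+\leqslant2\varphi+b_k$. By Lemma 3.1(3),
$$t_k\leqslant(2\varphi+b_k)\langle e_{k+1},e_s\rangle-b_k\langle e_{k+1},e_s\rangle\leqslant2\varphi.$$
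Since $\omega_j\geqslant\omega_s$ and $\sum_{k>s}\omega_k^2\leqslant2\omega_{s+1}^2$, it follows that
$$\langle\nabla f_0(p),e_s\rangle\leqslant\varphi\Big(-\frac{\omega_s^2}{1024s^5}+4\omega_{s+1}^2\Big).$$
The right side is negative, because $\omega_s^2/\omega_{s+1}^2=64\cdot4096^s>4096s^5$. $\square$

**PROPOSITION 3.8.** *Let $\mu\in\ell^2$ and $\mu\geqslant0$. If $\langle A_0^*\mu,e_s\rangle\geqslant0$, then $\|A_0^*\mu\|\leqslant\kappa_s\|\mu\|$.*

*Proof.* The function $\psi(w)=\|w\|+64s^3\langle w,e_s\rangle$ is continuous and sublinear. Let $w$ be $g_k$ or $-e_{k+1}$. Then $\psi(w)\leqslant130s^3$. If $k\leqslant s$, Lemma 3.1(2) gives $\psi(w)\leqslant0$. Therefore
$$\|A_0^*\mu\|\leqslant\psi(A_0^*\mu)\leqslant130s^3\sum_{k>s}\omega_k(\mu_{2k-1}+\mu_{2k})\leqslant520s^3\omega_{s+1}\|\mu\|.\qquad\square$$

**THEOREM 3.9.** *Under (H1)–(H5), every sequence generated by Algorithm 3.5 satisfies*
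$$\|x_n\|\geqslant c\,\Phi(x_1)\quad\text{for all }n.$$
*Thus, for $x_1$ in the open dense set $\{\Phi>0\}$, no choice of the coefficients gives even a subsequence converging strongly to the solution $0$. If $\alpha_n\equiv0$ and $x_1=e_m$, then*
$$\|x_n\|\geqslant\Big(1-\frac1{2m}\Big)^{1/2}\|x_1\|\quad\text{for all }n.$$

*Proof.* By Proposition 3.7, Lemma 3.4 applies with $M=0$ and with every $m$ such that $\langle x_1,e_m\rangle>0$. Taking the supremum over $m$ gives $\|x_n\|\geqslant\Phi(x_n)\geqslant c\,\Phi(x_1)$. The last assertion follows from $\Phi(e_m)\geqslant\|e_m\|^2$ and (3.1). $\square$

Next we determine all operators for which such an obstruction exists.

**THEOREM 3.10.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C=H_1$. The following are equivalent.*

(i) *$A$ is surjective or has finite rank.*

(ii) *For every closed convex $Q$ with $\Omega\neq\emptyset$ and every $x_1$, the sequence $x_{n+1}=x_n-\tau\nabla f(x_n)$ with $\tau=1/(1+\|A\|^2)$ converges strongly to a point of $\Omega$.*

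(iii) *For every closed convex cone $Q$ and every $x_1$, there are coefficients $h_{n,i}\geqslant0$ for which (1.3) converges strongly to a point of $\Omega$.*

*Proof.* (i)$\Rightarrow$(ii). If $A$ has finite rank, the iterates lie in the finite-dimensional affine space $x_1+\operatorname{Ran}A^*$, and Lemma 2.2 gives (ii).

If $A$ is surjective, there is $\sigma>0$ with $\|A^*y\|\geqslant\sigma\|y\|$ for all $y$. The descent lemma gives
$$f(x_{n+1})\leqslant f(x_n)-\frac\tau2\|\nabla f(x_n)\|^2\leqslant(1-\tau\sigma^2)f(x_n).$$
Hence the increments, which satisfy $\|x_{n+1}-x_n\|\leqslant\tau\|A\|\sqrt{2f(x_n)}$, are summable, and $f$ vanishes at the limit.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). Suppose that $A$ has infinite rank and is not surjective. We shall embed $H$ isometrically in $H_1$ and construct a closed convex cone $Q$ such that
$$\Omega=\{x\in H_1:\langle g_k,x\rangle\leqslant0\text{ for all }k\}\tag{3.4}$$
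and, for every $\rho>0$,
$$\nabla f(x)\text{ is $\rho$-admissible at $x$ whenever }\|x\|\leqslant\rho.\tag{3.5}$$
This is enough. Take $x_1=e_1$. A strongly convergent sequence (1.3) is bounded, so (3.5) and Lemma 3.4 show that $\Phi>0$ at its limit. But $\Phi=0$ on $\Omega$ by (3.4) and Lemma 3.3(3). Hence (iii) fails.

*Case 1: $\operatorname{Ran}A$ is not dense.* Choose a unit vector $u\perp\operatorname{Ran}A$. The infinite-dimensional space $\operatorname{Ran}A^*$ contains an orthonormal sequence. Map the orthonormal basis of $H$ obtained from $\{g_k\}$ by the Gram–Schmidt process onto this sequence. This embeds $H$ in $H_1$ so that $g_k=A^*v_k$ for some $v_k\in H_2$. Since $A^*u=0$, we may take $v_k\perp u$.

Put $N_k=\max\{1,\|v_1\|,\dots,\|v_k\|\}$. Choose $1=\delta_1\geqslant\delta_2\geqslant\cdots>0$ successively so that
$$\Gamma_s\|A\|\delta_kN_k^2\leqslant2^{-k}\varepsilon_s\quad(s<k),\qquad\text{where }\ \Gamma_s=16s^2\big(64s^3(\delta_s^{-1}+N_s^2)+N_s\big).\tag{3.6}$$
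Then $\sum\delta_kN_k^2<\infty$, so $\nu(p)=(\sum_k\delta_k\langle v_k,p\rangle_+^2)^{1/2}$ is continuous and sublinear. The closed convex cone
$$Q=\{ru+p:\ p\perp u,\ \nu(p)\leqslant r\}$$
satisfies (3.4).

Let $\|x\|\leqslant\rho$. Then $P_QAx=\nu(p)u+p$, where $p$ minimizes $\nu(p)^2+\|p-Ax\|^2$ on $u^\perp$. Thus $\|p\|\leqslant\|A\|\rho$. With $\mu_k=\delta_k\langle v_k,p\rangle_+$, the optimality condition gives
$$Ax-p=\sum_k\mu_kv_k,\qquad\nabla f(x)=\sum_k\mu_kg_k.$$
Let $j$ be a peak of $x$ of height $\varphi$, and suppose that $\langle\nabla f(x),e_s\rangle>0$ for some $s\geqslant j$. Put
$$S_1=\sum_{k\leqslant s}\mu_k,\qquad S_2=\sum_{k>s}\mu_kN_k.$$
By Lemma 3.1(2), $0<-S_1/(32s^3)+2S_2$, so $S_1\leqslant64s^3S_2$. By Lemma 3.3(2),
$$\frac\varphi{16s^2}\leqslant\langle v_j,Ax\rangle=\langle v_j,p\rangle+\sum_k\mu_k\langle v_j,v_k\rangle\leqslant(\delta_s^{-1}+N_s^2)S_1+N_sS_2.$$
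Using (3.6), we obtain
$$\varphi\leqslant\Gamma_sS_2\leqslant\Gamma_s\|A\|\rho\sum_{k>s}\delta_kN_k^2<\rho\varepsilon_s\leqslant\rho\varepsilon_j.$$
This proves (3.5).

*Case 2: $\operatorname{Ran}A$ is dense.* Now $A^*$ is injective and $\operatorname{Ran}A$ is not closed. We construct pairwise orthogonal vectors $v_k\in H_2$ with the following properties:

(a) $\langle A^*v_k,A^*v_l\rangle=\langle g_k,g_l\rangle$ for $l\leqslant k$;

(b) $\operatorname{span}\{v_1,\dots,v_k\}\cap\operatorname{Ran}A=\{0\}$;

(c) $\omega_k\|v_k\|^2\geqslant\|v_{k-1}\|^2$ for $k\geqslant2$.

Suppose that $v_1,\dots,v_{k-1}$ are given. Let $F$ be their span and let $G=A^*F$; both are $\{0\}$ when $k=1$. Let $\sum_{l<k}a_lg_l$ be the orthogonal projection of $g_k$ onto $\operatorname{span}\{g_l:l<k\}$, and let $\beta>0$ be its distance from $g_k$. Put $\tilde g=\sum_{l<k}a_lA^*v_l\in G$. For (a) it suffices that
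$$A^*v_k-\tilde g\perp G,\qquad\|A^*v_k-\tilde g\|=\beta.\tag{3.7}$$

The subspace $Y=A^*(F^\perp)$ is dense in $(\ker A)^\perp$. Indeed, $x\perp Y$ implies $Ax\in F$, and then $Ax=0$ by (b). Since $G\subset(\ker A)^\perp$ is finite-dimensional, $P_G$ maps $Y$ onto $G$ and has a linear right inverse $\Lambda:G\to Y$. If $y\in Y$ is close to $\tilde g$, then $y+\Lambda(\tilde g-P_Gy)$ is close to $\tilde g$, and its projection onto $G$ is $\tilde g$. Hence there is $v^0\in F^\perp$ with
$$A^*v^0-\tilde g\perp G,\qquad\beta_0:=\|A^*v^0-\tilde g\|<\beta.$$

The closed subspace $Z=\{q\in F^\perp:A^*q\perp G\}$ has finite codimension. The operator $A^*$ is not bounded below on $Z$, since otherwise $\operatorname{Ran}A^*$ would be closed. Also $Z\not\subset F+\operatorname{Ran}A$, since otherwise $\operatorname{Ran}A$ would have finite codimension. The complement of a proper subspace of $Z$ is dense in $Z$. So there are unit vectors $q\in Z\setminus(F+\operatorname{Ran}A)$ with $\|A^*q\|$ positive and arbitrarily small.

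For such a vector $q$, the equation $\|A^*(v^0+tq)-\tilde g\|=\beta$ has two roots $t_-<0<t_+$, and
$$|t_\pm|\geqslant\frac{\beta-\beta_0}{\|A^*q\|}.$$
At least one of the two vectors $v^0+t_\pm q$ lies outside $F+\operatorname{Ran}A$, because their difference does. Call it $v_k$. It belongs to $F^\perp$ and satisfies (3.7) and (b). It also satisfies (c) if $\|A^*q\|$ is small enough. This completes the construction.

By (a) and Lemma 3.3(3), the map $g_k\mapsto A^*v_k$ extends to an isometric embedding of $H$ in $H_1$. The cone
$$Q=\{y\in H_2:\langle v_k,y\rangle\leqslant0\text{ for all }k\}$$
satisfies (3.4). Put $\delta_k=\|v_k\|^{-2}$, so that $\delta_k\leqslant\omega_k\delta_{k-1}$ by (c). Since the $v_k$ are orthogonal,
$$\nabla f(x)=\sum_k\delta_k\langle g_k,x\rangle_+g_k.$$
Let $\|x\|\leqslant\rho$, let $j$ be a peak of $x$ of height $\varphi\geqslant\rho\varepsilon_j$, and let $s\geqslant j$. Lemmas 3.1(2) and 3.3(2) give
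$$\langle\nabla f(x),e_s\rangle\leqslant-\frac{\delta_j\varphi}{512s^5}+4\rho\sum_{k>s}\delta_k\leqslant\rho\delta_s\Big(-\frac{\varepsilon_s}{512s^5}+8\omega_{s+1}\Big)<0,$$
because $\varepsilon_s/(512s^5)=65\omega_{s+1}$. This proves (3.5) and completes the proof. $\square$

**COROLLARY 3.11.** *Let $\alpha_n\in[0,1)$ and $\alpha_n\to0$. Then $\sum\alpha_n=\infty$ if and only if, for every consistent problem (1.1) and all $x^\dagger,x_1\in C$, there are step sizes $\tau_n\geqslant0$ for which (1.2) converges strongly to some solution.*

*Proof.* If $\sum\alpha_n=\infty$, use Lemmas 2.2 and 2.3. Otherwise apply Theorem 3.9 with $C=H$ and $x^\dagger=x_1=e_1$. $\square$

The algorithm of [21] reduces to (1.2) when $C=H_1$, its nonexpansive mappings are identities and its monotone operators are zero. So its hypothesis $\sum\alpha_n=\infty$ cannot be removed by any other choice of nonnegative step sizes, even if convergence to an arbitrary solution is accepted.

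**COROLLARY 3.12.** *Assume (H1) and (H2). Let $a$ and $b$ be continuous real functions on $[t_0,\infty)$ with $b\geqslant0$. If*
$$\ddot x+a(t)\dot x+b(t)\nabla f_0(x)=0,\qquad\dot x(t_0)=0,$$
*then $\|x(t)\|\geqslant\Phi(x(t_0))$ for all $t\geqslant t_0$.*

*Proof.* Fix a compact time interval, and let $t_n=t_0+(n-1)h$ for $n\geqslant1$. Starting from $x_1=x(t_0)$ and $w_1=0$, put
$$w_{n+1}=(1-ha(t_n))w_n-hb(t_n)\nabla f_0(x_n),\qquad x_{n+1}=x_n+hw_{n+1}.$$
For small $h>0$ this scheme has the form in Remark 3.6(b) on the interval, so $\|x_n\|\geqslant\Phi(x_1)$ there. It is a consistent one-step scheme and $\nabla f_0$ is Lipschitz. Hence it converges uniformly to $x(\cdot)$ on the interval as $h\to0$. $\square$

The gradients need not be evaluated at the iterates themselves.

**ALGORITHM 3.13.** Fix $L\geqslant1$ and choose $x_1\in H$. At step $n$, choose any $y_n\in H$ with
$$\|y_n-x_n\|\leqslant L\|\nabla f_0(y_n)\|.$$
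Put $d_n=\nabla f_0(y_n)$ and define $x_{n+1}$ by (3.2).

**COROLLARY 3.14.** *Under (H1)–(H5), if $x_1\in D$ and $\{y_n\}$ is bounded, then the sequence generated by Algorithm 3.13 satisfies $\inf_n\|x_n\|>0$.*

*Proof.* Let $\|y_n\|\leqslant\rho$ for all $n$. By Lemma 3.4, it suffices to show that $d_n$ is $L\rho$-admissible at $x_n$. Let $j$ be a peak of $x_n$ of height $\varphi\geqslant L\rho\varepsilon_j$, and suppose that $\langle d_n,e_s\rangle>0$ for some $s\geqslant j$. Proposition 3.8 with $\mu=(A_0y_n)_+$ gives $\|d_n\|\leqslant\kappa_s\rho$. Therefore $\|y_n-x_n\|\leqslant L\rho\kappa_j\leqslant\varphi/(64j^2)$, which contradicts Proposition 3.7. $\square$

This covers proximal steps $y_n=(I+\sigma_n\nabla f_0)^{-1}x_n$ with $0\leqslant\sigma_n\leqslant L$. It also covers extragradient steps $y_n=x_n-\sigma_n\nabla f_0(x_n)$ with $0\leqslant\sigma_n\leqslant\sigma<\|A_0\|^{-2}$, for any $L\geqslant\max\{1,\sigma/(1-\sigma\|A_0\|^2)\}$. In both cases $\|y_n\|\leqslant\|x_n\|$, so strong convergence to $0$ is impossible when $x_1\in D$.

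Finally we consider methods that combine projections onto two sets. In $\mathbb R\times H$, put
$$V=\{0\}\times H,\qquad K=\{(r,x):\|(A_0x)_+\|\leqslant r\},\qquad\pi(r,x)=x.$$
Then $V$ is a hyperplane, $K$ is a closed convex cone and $V\cap K=\{0\}$.

We build operators, and assign a *depth* to each construction, by the following rules.

- The identity has depth $0$.
- If $U$ has depth $\ell$ and $R$ is a relaxed projection onto $V$ or $K$, then $RU$ has depth $\ell+1$.
- If $U$ and $U'$ have depths $\ell$ and $\ell'$, and $0\leqslant t\leqslant1$, then $tU+(1-t)U'$ has depth $t\ell+(1-t)\ell'$.

For $L\geqslant1$, let $\mathcal U_L$ consist of the operators having a finite construction in which every depth is at most $L$.

**ALGORITHM 3.15.** Fix $L\geqslant1$ and choose $z_1\in\mathbb R\times H$. At step $n$, choose any $U_n\in\mathcal U_L$ and set
$$z_{n+1}=\alpha_n(0,x^\dagger)+(1-\alpha_n)\Big(z_n-\sum_{i=1}^nh_{n,i}(z_i-U_iz_i)\Big).$$

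**THEOREM 3.16.** *Assume (H1)–(H5), and let $\pi z_1\in D$, for example $z_1=(0,e_1)$. Every bounded sequence generated by Algorithm 3.15 satisfies $\inf_n\|P_Vz_n\|>0$. In particular, no sequence generated from $z_1$ converges strongly to the point of $V\cap K$.*

*Proof.* Let $\nu(x)=\|(A_0x)_+\|$. By the chain rule, every subgradient of $\nu$ has the form $A_0^*\mu$ with $\mu\geqslant0$ and $\|\mu\|\leqslant1$. If $p\neq0$, then $\nu(p)>0$ and $\partial\nu(p)=\{\nabla f_0(p)/\nu(p)\}$. Since $\|z'-P_Kz'\|\leqslant\|z'\|$ for every $z'\in\mathbb R\times H$, Lemma 2.4 shows that $p=\pi P_Kz'$ satisfies
$$\pi z'-p=A_0^*\mu',\qquad\mu'\geqslant0,\qquad\|\mu'\|\leqslant\|z'\|.\tag{3.8}$$
Moreover, if $p\neq0$, then $A_0^*\mu'$ is a nonnegative multiple of $\nabla f_0(p)$.

Fix $z$ with $\|z\|\leqslant\rho$, and let $j$ be a peak of $x=\pi z$ of height $\varphi\geqslant3L\rho\varepsilon_j$. We claim that, for every $U\in\mathcal U_L$ of depth $\ell$, there is $\mu\geqslant0$ such that
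$$\pi(z-Uz)=A_0^*\mu,\qquad\|\mu\|\leqslant2\rho\ell,\qquad\langle A_0^*\mu,e_s\rangle\leqslant0\quad(s\geqslant j).\tag{3.9}$$
We use induction on the construction of $U$. The claim holds for the identity and is preserved by convex combinations. A relaxed projection onto $V$ does not change the $H$-component, so it also preserves the claim.

It remains to consider $RU$, where $U$ satisfies (3.9), $\ell+1\leqslant L$ and $R=(1-t)I+tP_K$. All operators in $\mathcal U_L$ are nonexpansive and fix $0$, so $\|Uz\|\leqslant\rho$. Apply (3.8) with $z'=Uz$. Then
$$\pi(z-RUz)=A_0^*(\mu+t\mu'),\qquad\|\mu+t\mu'\|\leqslant2\rho(\ell+1),\qquad x-p=A_0^*(\mu+\mu').$$
Suppose that $\langle A_0^*(\mu+t\mu'),e_s\rangle>0$ for some $s\geqslant j$. By (3.9), we also have $\langle A_0^*\mu',e_s\rangle>0$. Applying Proposition 3.8 twice, we get
$$\|x-p\|\leqslant\|A_0^*(\mu+t\mu')\|+|1-t|\,\|A_0^*\mu'\|\leqslant(2L+1)\rho\kappa_s\leqslant\frac{\varphi}{64j^2}.$$
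Since $\|x\|\geqslant\varphi$, we have $p\neq0$. So $A_0^*\mu'$ is a nonnegative multiple of $\nabla f_0(p)$, and Proposition 3.7 gives $\langle A_0^*\mu',e_s\rangle\leqslant0$. This contradiction proves (3.9).

Now let $\|z_n\|\leqslant\rho$ for all $n$. By (3.9), $d_n=\pi(z_n-U_nz_n)$ is $3L\rho$-admissible at $x_n=\pi z_n$. These sequences satisfy (3.2). Since $\|P_Vz_n\|=\|x_n\|\geqslant\Phi(x_n)$, Lemma 3.4 completes the proof. $\square$

**REMARK 3.17.** The class $\mathcal U_2$ contains the alternating, averaged and relaxed projection operators and the Douglas–Rachford operator, with the sets in either order. As in Remark 3.6, Theorem 3.16 also applies to their extrapolated and inertial versions with nonnegative parameters, including FISTA [6]. It therefore gives, in one example, the failures of norm convergence established for these methods in [5, 10, 17].

The $W$-mappings of [20, 21] are defined by
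$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1},$$
where $0\leqslant\lambda_k\leqslant b<1$. Suppose that each $T_k$ is a product of at most $q$ relaxed projections onto $V$ or $K$. By backward induction, $U_{n,k}$ has depth at most $bq/(1-b)$. Thus $W_n\in\mathcal U_{q/(1-b)}$ for all $n$, and Theorem 3.16 applies although the number of projections per step may be unbounded.

**REMARK 3.18.** The restrictions on the signs and on the depth cannot simply be dropped. With $C=H_1$ and $x^\dagger=x_1$, Halpern's iteration (1.2) has the form (1.3) with some negative coefficients, and it converges strongly under the conditions of Lemmas 2.2 and 2.3. Likewise, the operators
$$U^{(1)}=I,\qquad U^{(k+1)}=\frac1{k+1}I+\frac k{k+1}P_VP_KU^{(k)}$$
satisfy $U^{(k)}z\to0$ for every $z$, by Lemma 2.3. So operators of unbounded depth can halve the norm at every step.

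Our results do not contradict strong convergence theorems under additional assumptions, such as symmetry [8] or regularity of the sets [7]. They do not cover Cesàro means of the iterates, which are studied in [4], or general methods with coefficients of both signs. We do not know whether step sizes of both signs can force strong convergence of $x_{n+1}=x_n-\tau_n\nabla f(x_n)$ on every consistent problem.
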